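\documentclass[preprint,12pt,authoryear,nopreprintline]{elsarticle}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{teo}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}

\begin{frontmatter}

\title{A short proof of the concentration of empirical entropy and transfer entropy for chains with unbounded memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the concentration inequalities of Santana and Ferreira for the plug-in estimators of the entropy rate and the transfer entropy rate. Up to a boundary term, the mean of an empirical conditional entropy is itself a conditional entropy: that of the symbol at a uniformly random time, given its context and the table of block counts. The chain rule then bounds the bias for every stationary chain. The fluctuations are handled by coupling and the Azuma--Hoeffding inequality. The argument improves the constants and removes the assumptions of uniform non-nullness and exponential $\beta$-mixing.
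\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:introduction}

The transfer entropy from a process $\boldsymbol X$ to a process $\boldsymbol Y$ \citep{schreiber2000} compares two ways of predicting the next symbol of $\boldsymbol Y$: from the past of $\boldsymbol Y$ alone, and from the past of both processes. It is a difference of two conditional entropies. Its plug-in estimator computes both of them from the frequencies of the blocks of length $k$ in a sample of size $n$.

\citet{santana2026} proved that this estimator, and the corresponding estimator of the entropy rate, concentrate for a class of chains with unbounded memory whose $g$-functions may be discontinuous. They use three hypotheses: (I) uniform non-nullness, (II) coupling from the past with an integrable coalescence time, and (III) exponential $\beta$-mixing. Concentration around the mean is deduced from (II) by quoting an inequality that \citet{gallo2014} derive from a theorem on finitary codings. Concentration around the rates uses all three hypotheses, and most of the proof is spent on the bias. The bias is expressed through relative entropies, these are bounded by $\chi^2$-divergences, and the variance of each block frequency is estimated by summing covariances. This is carried out for the entropy and then again for the transfer entropy.

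The purpose of this paper is to obtain all four of their theorems by a simpler argument, which needs only (II) (Theorems~\ref{thm:H-mean}--\ref{thm:T-rate}). Let $W_t$ be the block of $k-1$ symbols preceding time $t$, let $N$ be the table counting the pairs $(W_t,Y_t)$ for $1\le t\le n$, and let $J$ be an independent uniform time in $\{1,\dots,n\}$. Given $N$, the pair $(W_J,Y_J)$ is distributed according to the empirical law $N/n$. The expected empirical conditional entropy is therefore exactly
\[
H(Y_J\mid W_J,N).
\]
Conditioning on less gives an upper bound. Conditioning on more gives a lower bound, with an error of at most $H(N)/n$, which is small because there are few tables. Block frequencies are never compared with block probabilities, and this is why (I) and (III) disappear. One computation covers both terms of the transfer entropy. Apart from elementary facts about entropy and probability, the only result we quote is the Azuma--Hoeffding inequality.

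The ideas involved have classical sources. The relative-entropy treatment of the bias appears in \citet{gabrielli2003} and \citet{chazottes2011}. Ours is closer to universal coding, where one pays for a description of the counts and then encodes the sample with their help. Counting and coding arguments give the consistency of empirical entropies of ergodic processes \citep{ornstein1990,shields1996,debowski2016}. In particular, \citet{shields1996} proves that the conditional empirical entropy is almost surely consistent for the block lengths used here. By bounded convergence, that theorem already gives a vanishing bias in the entropy case. It rests on the ergodic and Shannon--McMillan--Breiman theorems, however, and its statement contains no finite-sample bound and does not concern the second term of the transfer entropy. Our upper bound is the familiar negative bias of plug-in entropies \citep{antos2001}, and $J$ is the time-sharing variable used in converse coding theorems \citep{cover1991}. For the related directed information, \citet{jiao2013} build other estimators from universal codes, and \citet{kontoyiannis2016} analyze the plug-in estimator for Markov chains.

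We claim no new method for the fluctuations. Bounded differences were applied to plug-in entropies by \citet{antos2001}. Controlling martingale increments by a coupling or by mixing coefficients is standard; see \citet{chazottes2007}, \citet{kontorovich2008} and the account of Marton couplings in \citet{paulin2015}. \citet{chazottes2023} use this method, with maximal couplings, for chains with unbounded memory, and \citet{chazottes2026} obtain Gaussian concentration for general classes of finitary codings. Under (II) a suitable coupling is part of the hypothesis, so the case we need has a proof of a few lines, which we include.

Section~\ref{sec:preliminaries} fixes the setting and defines the estimators. The theorems are stated in Section~\ref{sec:results} and proved in Section~\ref{sec:proofs}. Section~\ref{sec:final} comments on the size of the bias term.

\section{Notations, definitions and preliminary notions}
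\label{sec:preliminaries}

\subsection{Notations}

All alphabets are finite, logarithms are natural, and $0\log0:=0$. We write $z_i^j:=(z_i,\dots,z_j)$, and $\mathcal Z^{\le t}$ is the set of pasts $z_{-\infty}^t$ over the alphabet $\mathcal Z$. Juxtaposition means concatenation, and bold letters denote chains indexed by $\mathbb Z$.

A real function $f$ of sequences of length $n$ is \emph{$c$-Lipschitz} if changing one entry changes $f$ by at most $c$. Changing $m$ entries then changes $f$ by at most $cm$.

\subsection{Chains with unbounded memory}

A \emph{$g$-function} assigns, measurably, a probability distribution $g(\cdot\mid z)$ on $\mathcal Z$ to each $z\in\mathcal Z^{\le-1}$. Pasts ending at other times are identified with elements of $\mathcal Z^{\le-1}$ by shifting. A chain $\boldsymbol Z$ is \emph{compatible} with $g$ if $\PP(Z_t=a\mid Z_{-\infty}^{t-1})=g(a\mid Z_{-\infty}^{t-1})$ almost surely, for all $t$ and $a$.

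Let $(U_t)_{t\in\mathbb Z}$ be independent and uniform on $[0,1]$. An \emph{update function} for $g$ is a measurable map $F:[0,1]\times\mathcal Z^{\le-1}\to\mathcal Z$ such that $F(U_0,z)$ has law $g(\cdot\mid z)$ for every $z$. The \emph{continuation} of a past $z\in\mathcal Z^{\le t}$ is given by
\[
Z_s(t,z):=z_s\quad(s\le t),\qquad
Z_s(t,z):=F\bigl(U_s,(Z_r(t,z))_{r<s}\bigr)\quad(s>t).
\]
The \emph{backward coalescence time} \citep{propp1996,comets2002} is
\[
\theta:=\inf\bigl\{m\ge0:\ Z_0(-m-1,z)\text{ is the same for all }z\in\mathcal Z^{\le-m-1}\bigr\}.
\]
We keep the label that \citet{santana2026} give to the following hypothesis.

\paragraph{Assumption $\mathrm{(II)}$}
There is an update function for $g$ with $\EE[\theta]<\infty$.

\medskip
A continuation started before time $-m-1$ is also the continuation of its own past up to time $-m-1$. Hence $Z_0(-m-1,z)$ does not depend on $z$ for any $m\ge\theta$. Shifting time, we get
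\begin{equation}
\label{eq:coupling}
\PP\bigl(Z_s(t,z)\ne Z_s(t,z')\bigr)\le\PP(\theta\ge s-t),
\qquad s\ge t,\quad z,z'\in\mathcal Z^{\le t},
\end{equation}
where the case $s=t$ is trivial. This is the only property of $\theta$ that we use.

\subsection{Entropy and transfer entropy rates}

Entropies will be taken only of random variables with finitely many values. We use three facts about them \citep[Chapter~2]{cover1991}. The chain rule states that $H(A,B\mid S)=H(A\mid S)+H(B\mid A,S)$. Conditioning reduces entropy, that is, $H(A\mid S)\le H(A\mid S')$ if $S'$ is a function of $S$. Finally, $0\le H(A)\le\log m$ if $A$ takes at most $m$ values.

To treat both rates together, we let $\boldsymbol V$, with alphabet $\mathcal V$, stand for either a stationary chain $\boldsymbol Y$ on $\mathcal Y$ or a stationary bivariate chain $\boldsymbol Z=(\boldsymbol X,\boldsymbol Y)$ on $\mathcal Z=\mathcal X\times\mathcal Y$. In both cases $Y_t$ is a function of $V_t$. Set
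\[
h_k^V:=H(Y_0\mid V_{-k+1}^{-1}),\qquad h^V:=\lim_{k\to\infty}h_k^V .
\]
The sequence $h_k^V$ is non-increasing, so the limit exists and $h_k^V\ge h^V$. The \emph{entropy rate} and the \emph{transfer entropy rate} are
\[
h(\boldsymbol Y):=h^Y,\qquad T(\boldsymbol X\to\boldsymbol Y):=h^Y-h^Z .
\]

\subsection{Plug-in estimators}

Let $2\le k\le n$. Given a finite list $\omega$ of pairs $(w,b)\in\mathcal V^{k-1}\times\mathcal Y$, let $N(w,b)$ be the number of occurrences of $(w,b)$ and let $N(w):=\sum_bN(w,b)$. With $\varphi(x):=x\log x$, put
\begin{equation}
\label{eq:L}
L(\omega):=-\sum_{w,b}N(w,b)\log\frac{N(w,b)}{N(w)}
=\sum_w\varphi\bigl(N(w)\bigr)-\sum_{w,b}\varphi\bigl(N(w,b)\bigr),
\end{equation}
where terms with $N(w,b)=0$ are zero. If $\omega$ has length $n$, then $L(\omega)/n$ is the conditional entropy of the symbol $b$ given the context $w$ under the law $N/n$.

Let $\widetilde V$ be the $n$-periodic extension of the sample $V_1^n$, and define
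\begin{equation}
\label{eq:estimator}
\widetilde\omega:=\bigl((\widetilde V_{t-k+1}^{t-1},Y_t)\bigr)_{1\le t\le n},
\qquad
\widehat H_{n,k}^V:=\frac{L(\widetilde\omega)}{n}.
\end{equation}
The \emph{plug-in estimators} of the two rates are
\[
\widehat H_n^k:=\widehat H_{n,k}^Y,\qquad
\widehat T_n^k:=\widehat H_{n,k}^Y-\widehat H_{n,k}^Z .
\]
These are the estimators of \citet{santana2026}, who index the sample by $-n,\dots,-1$. By stationarity, the indexing affects neither the inequalities below nor the corollaries drawn from them by the Borel--Cantelli lemma.

\section{Main results}
\label{sec:results}

Theorems and corollaries are numbered as in \citet{santana2026}. The bias will be bounded by
\begin{equation}
\label{eq:rho}
\rho_{n,k}^V:=\bigl(h_k^V-h^V\bigr)+\frac{|\mathcal V|^k\log(n+1)+k(1+\log n)}{n}.
\end{equation}
We begin with the entropy rate.

\begin{teo}
\label{thm:H-mean}
Suppose that $\boldsymbol Y$ is stationary and compatible with a $g$-function for which {\rm(II)} holds. If $2\le k\le n$ and $\xi>0$, then
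\[
\PP\Bigl(\bigl|\widehat H_n^k-\EE[\widehat H_n^k]\bigr|>\xi\Bigr)
\le2\exp\left\{-\frac{2\xi^2n}{(1+\EE[\theta])^2k^2(1+\log n)^2}\right\}.
\]
\end{teo}

\begin{teo}
\label{thm:H-rate}
In the setting of Theorem~\ref{thm:H-mean}, let $|\mathcal Y|\ge2$ and $0<C<1/\log|\mathcal Y|$. Take integers $k(n)\to\infty$ with $k(n)\le C\log n$ eventually. Then $r_n:=\rho_{n,k(n)}^Y$ tends to zero and, for all large $n$ and all $\xi>0$,
\[
\PP\Bigl(\bigl|\widehat H_n^{k(n)}-h(\boldsymbol Y)\bigr|>\xi+r_n\Bigr)
\le2\exp\left\{-\frac{\xi^2n}{C^2(1+\EE[\theta])^2\log^4n}\right\}.
\]
\end{teo}

\begin{cor}
\label{cor:H}
In the setting of Theorem~\ref{thm:H-rate}, $\widehat H_n^{k(n)}\to h(\boldsymbol Y)$ almost surely.
\end{cor}

The statements for the transfer entropy rate are parallel.

\begin{teo}
\label{thm:T-mean}
Suppose that $\boldsymbol Z=(\boldsymbol X,\boldsymbol Y)$ is stationary and compatible with a $g$-function for which {\rm(II)} holds. If $2\le k\le n$ and $\xi>0$, then
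\[
\PP\Bigl(\bigl|\widehat T_n^k-\EE[\widehat T_n^k]\bigr|>\xi\Bigr)
\le2\exp\left\{-\frac{2\xi^2n}{(1+\EE[\theta])^2(2k)^2(1+\log n)^2}\right\}.
\]
\end{teo}

\begin{teo}
\label{thm:T-rate}
In the setting of Theorem~\ref{thm:T-mean}, let $|\mathcal Z|\ge2$ and $0<C<1/\log|\mathcal Z|$. Take integers $k(n)\to\infty$ with $k(n)\le C\log n$ eventually. Then $r_n:=\rho_{n,k(n)}^Y+\rho_{n,k(n)}^Z$ tends to zero and, for all large $n$ and all $\xi>0$,
\[
\PP\Bigl(\bigl|\widehat T_n^{k(n)}-T(\boldsymbol X\to\boldsymbol Y)\bigr|>\xi+r_n\Bigr)
\le2\exp\left\{-\frac{\xi^2n}{4C^2(1+\EE[\theta])^2\log^4n}\right\}.
\]
\end{teo}

\begin{cor}
\label{cor:T}
In the setting of Theorem~\ref{thm:T-rate}, $\widehat T_n^{k(n)}\to T(\boldsymbol X\to\boldsymbol Y)$ almost surely.
\end{cor}

\begin{remark}
Each statement implies its counterpart in \citet{santana2026}. There the prefactor is $4$ instead of $2$, and the factors $k^2$, $C^2$, $(2k)^2$ and $4C^2$ in the four denominators are replaced by $9(2k-1)^2$, $72C^2$, $9(4k-2)^2$ and $288C^2$. Their Theorems~2 and~4 also assume (I) and (III), and assert the inequality for some deterministic sequence $r_n\to0$.
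\end{remark}

\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:H-mean}}

We first bound the effect of changing one symbol of the sample.

\begin{lem}
\label{lem:lipschitz}
On lists of length $n$, the function $L$ is $(1+\log n)$-Lipschitz. Consequently, $\widehat H_{n,k}^V$ is a $k(1+\log n)/n$-Lipschitz function of $V_1^n$.
\end{lem}

\begin{proof}
Let $\Delta(j):=\varphi(j+1)-\varphi(j)$. Since $\varphi$ is convex,
\[
0=\Delta(0)\le\Delta(1)\le\dots\le\Delta(n-1)\le\varphi'(n)=1+\log n .
\]
Take a list of length $n-1$, with counts $N$. By \eqref{eq:L}, inserting a pair $(w,b)$ adds $\Delta(N(w))-\Delta(N(w,b))$ to $L$. This number lies in $[0,1+\log n]$, because $N(w,b)\le N(w)\le n-1$. Two lists of length $n$ that differ in one entry arise from the same shorter list by an insertion, and the first claim follows. The second holds because each symbol of $V_1^n$ affects at most $k$ entries of the list $\widetilde\omega$ in \eqref{eq:estimator}.
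\end{proof}

We use the inequality of \citet{hoeffding1963} and \citet{azuma1967} in the following form \citep[see][Chapter~9]{devroye1996}. Let $(M_t)_{0\le t\le n}$ be a martingale for a filtration $(\mathcal F_t)$, and let $\ell>0$. Suppose that, for $1\le t\le n$, there is an $\mathcal F_{t-1}$-measurable $A_t$ with $A_t\le M_t\le A_t+\ell$. Then
\begin{equation}
\label{eq:azuma}
\PP(|M_n-M_0|>\xi)\le2e^{-2\xi^2/(n\ell^2)},\qquad\xi>0 .
\end{equation}

\begin{lem}
\label{lem:concentration}
Let $\boldsymbol Z$ be a chain on any finite alphabet $\mathcal Z$, compatible with a $g$-function for which {\rm(II)} holds. If $f:\mathcal Z^n\to\mathbb R$ is $c$-Lipschitz, with $c>0$, then
\[
\PP\bigl(|f(Z_1^n)-\EE[f(Z_1^n)]|>\xi\bigr)
\le2\exp\left\{-\frac{2\xi^2}{nc^2(1+\EE[\theta])^2}\right\},\qquad\xi>0.
\]
\end{lem}

\begin{proof}
Let $\mathcal F_0$ be trivial, let $\mathcal F_t:=\sigma(Z_{-\infty}^t)$ for $t\ge1$, and let $M_t:=\EE[f(Z_1^n)\mid\mathcal F_t]$. The continuation of $z\in\mathcal Z^{\le t}$ produces a word $a_{t+1}^n$ with probability $\prod_{s=t+1}^ng(a_s\mid z\,a_{t+1}^{s-1})$. By compatibility, the same product gives the conditional law of $Z_{t+1}^n$ given $Z_{-\infty}^t=z$. For $1\le t\le n$ we may therefore take
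\[
M_t=f_t(Z_{-\infty}^t),\qquad
f_t(z):=\EE\bigl[f\bigl(Z_1(t,z),\dots,Z_n(t,z)\bigr)\bigr].
\]
If $z,z'\in\mathcal Z^{\le t}$ agree at times $1,\dots,t-1$, then \eqref{eq:coupling} gives
\[
|f_t(z)-f_t(z')|\le c\sum_{s=t}^n\PP(\theta\ge s-t)\le c\,(1+\EE[\theta])=:\ell .
\]
For $t\ge2$ it follows that $A_t\le M_t\le A_t+\ell$ with $A_t:=\min_{a\in\mathcal Z}f_t(Z_{-\infty}^{t-1}a)$. For $t=1$ no agreement is required, so the same holds with the constant $A_1:=\inf_zf_1(z)$. Now apply \eqref{eq:azuma}.
\end{proof}

Theorem~\ref{thm:H-mean} is Lemma~\ref{lem:concentration} for the chain $\boldsymbol Y$ and the function $\widehat H_n^k$, with the constant $c=k(1+\log n)/n$ given by Lemma~\ref{lem:lipschitz}. \qed

\subsection{Proof of Theorem~\ref{thm:H-rate}}

The next lemma is the entire bias analysis, for both rates. It assumes nothing beyond stationarity.

\begin{lem}
\label{lem:bias}
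If $\boldsymbol V$ is stationary and $2\le k\le n$, then $\bigl|\EE[\widehat H_{n,k}^V]-h^V\bigr|\le\rho_{n,k}^V$.
\end{lem}

\begin{proof}
Let $W_t:=V_{t-k+1}^{t-1}$ be the context of $Y_t$ in the chain itself, with no periodic extension. Let $N=(N(w,b))_{w,b}$ be the table of counts of the list $\omega:=((W_t,Y_t))_{1\le t\le n}$. The lists $\omega$ and $\widetilde\omega$ agree at all $t\ge k$, so Lemma~\ref{lem:lipschitz} gives $|\widehat H_{n,k}^V-L(\omega)/n|\le k(1+\log n)/n$. The table $N$ has at most $|\mathcal V|^k$ entries, each in $\{0,\dots,n\}$, so $H(N)\le|\mathcal V|^k\log(n+1)$. By \eqref{eq:rho}, it thus suffices to prove
\begin{equation}
\label{eq:sandwich}
h^V-\frac{H(N)}{n}\le\frac{\EE[L(\omega)]}{n}\le h_k^V .
\end{equation}

Let $J$ be uniform on $\{1,\dots,n\}$ and independent of $\boldsymbol V$. Given $\boldsymbol V$, the pair $(W_J,Y_J)$ has law $N/n$, and hence the same is true given $N$. The conditional entropy of the symbol given the context under this law is $L(\omega)/n$. Averaging over $N$, we obtain
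\begin{equation}
\label{eq:identity}
\frac{\EE[L(\omega)]}{n}=H(Y_J\mid W_J,N).
\end{equation}
Dropping $N$ from the conditioning gives the upper bound in \eqref{eq:sandwich}, since $(W_J,Y_J)$ has the law of $(W_0,Y_0)$ by stationarity.

For the lower bound, put $S_t:=V_{2-k}^{t-1}$. Then $W_t$ is a function of $S_t$, and $(S_t,Y_t)$ is a function of $S_{t+1}$. Also $H(Y_t\mid S_t)=h_{t+k-1}^V\ge h^V$ by stationarity. Adding $J$ and $S_J$ to the conditioning in \eqref{eq:identity}, and then expanding $H(Y_t,N\mid S_t)$ by the chain rule in both orders, we get
\begin{align*}
\EE[L(\omega)]
&\ge\sum_{t=1}^nH(Y_t\mid S_t,N)\\
&=\sum_{t=1}^n\bigl[H(Y_t\mid S_t)+H(N\mid S_t,Y_t)-H(N\mid S_t)\bigr]\\
&\ge nh^V+\sum_{t=1}^n\bigl[H(N\mid S_{t+1})-H(N\mid S_t)\bigr].
\end{align*}
The last sum telescopes to $H(N\mid S_{n+1})-H(N\mid S_1)\ge-H(N)$.
\end{proof}

Suppose now that $k(n)\to\infty$, that $k(n)\le C\log n$ eventually, and that $C\log|\mathcal V|<1$. Then $h_{k(n)}^V\to h^V$ and, eventually, $|\mathcal V|^{k(n)}\le n^{C\log|\mathcal V|}$. Hence
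\begin{equation}
\label{eq:rho-zero}
\rho_{n,k(n)}^V\longrightarrow0 .
\end{equation}
Moreover, for all large $n$,
\begin{equation}
\label{eq:log-blocks}
2\le k(n)\le n,\qquad k(n)^2(1+\log n)^2\le2C^2\log^4n .
\end{equation}
Take $\boldsymbol V=\boldsymbol Y$. By Lemma~\ref{lem:bias}, if $\widehat H_n^{k(n)}$ is more than $\xi+r_n$ away from $h(\boldsymbol Y)$, then it is more than $\xi$ away from its mean. Theorem~\ref{thm:H-mean} and \eqref{eq:log-blocks} complete the proof. \qed

\subsection{Proof of Theorem~\ref{thm:T-mean}}

Changing one symbol of $Z_1^n$ changes at most one symbol of $Y_1^n$. By Lemma~\ref{lem:lipschitz}, $\widehat T_n^k=\widehat H_{n,k}^Y-\widehat H_{n,k}^Z$ is therefore a $2k(1+\log n)/n$-Lipschitz function of $Z_1^n$. Apply Lemma~\ref{lem:concentration} to $\boldsymbol Z$. \qed

\subsection{Proof of Theorem~\ref{thm:T-rate}}

Both $\boldsymbol Y$ and $\boldsymbol Z$ are stationary, so Lemma~\ref{lem:bias} applies to each and gives
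\[
\bigl|\EE[\widehat T_n^k]-T(\boldsymbol X\to\boldsymbol Y)\bigr|\le\rho_{n,k}^Y+\rho_{n,k}^Z .
\]
For $k=k(n)$ the right-hand side is $r_n$. It tends to zero by \eqref{eq:rho-zero}, since $C\log|\mathcal Y|\le C\log|\mathcal Z|<1$. The inequality now follows from Theorem~\ref{thm:T-mean} and \eqref{eq:log-blocks}. \qed

\subsection{Proof of Corollaries~\ref{cor:H} and~\ref{cor:T}}

For each $\xi>0$, the bounds in Theorems~\ref{thm:H-rate} and~\ref{thm:T-rate} are summable in $n$. Apply the Borel--Cantelli lemma with $\xi=1,1/2,1/3,\dots$ and use $r_n\to0$. \qed

\section{Final remarks}
\label{sec:final}

The theorems of \citet{santana2026} leave $r_n$ unspecified, but their proofs produce a sequence that can be compared with \eqref{eq:rho}. Both contain the approximation error $h_k^V-h^V$. The remaining part is of order $k|\mathcal V|^k/n$ in their proofs, with constants depending on (I) and (III). In ours it is of order $|\mathcal V|^k\log n/n$, with absolute constants. The orders agree when $k(n)$ is proportional to $\log n$. When $k(n)=o(\log n)$ theirs is smaller by at most a logarithmic factor, but both are then $n^{-1+o(1)}$, far below the deviations for which the inequalities are informative.

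The tables can also be counted more carefully. Their entries sum to $n$, so with $D:=|\mathcal V|^k$ we have
\[
H(N)\le\log\binom{n+D}{D}\le D\bigl(1+\log(1+n/D)\bigr).
\]
Inserting this in \eqref{eq:sandwich} shows that the bias vanishes, for every stationary chain, as soon as $k(n)\to\infty$ and $|\mathcal V|^{k(n)}=o(n)$.

\end{document}
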